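# A SHORT PROOF OF THE EQUIVALENCE OF GAUSSIAN AND LOG-LINEAR HMMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian HMMs are locally normalized, and log-linear HMMs are not. Heigold, Lehnen, Schlüter and Ney showed that the two nevertheless define the same posteriors. Their proof combines two versions of the Perron-Frobenius Theorem, geometric series and an intermediate value argument. Other normalization proofs pass through the total weight of infinitely many paths, which has to be shown finite. This paper gives a proof that needs neither eigenvalues nor such path sums. All normalization constraints are collected in one finite system of equations, which has a solution because a decreasing sequence of non-negative vectors converges. The proof covers concept tagging and speech recognition with an m-gram model that includes a sentence end symbol. The word or phone HMMs may have any finite topology that consumes at least one frame and lets every state reach the exit. Each HMM has its own transition parameters and one emission model per state.

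**Index Terms:** Gaussian HMMs, log-linear models, CRFs, local normalization

## 1. Introduction

Conditional Random Fields (CRFs) [1] and their hidden variants [2] score a hypothesis by a product of arbitrary positive weights. A generative model uses a product of the same shape, but its factors must be probabilities. Heigold et al. proved that this restriction costs nothing for Gaussian mixtures [3], and then for Gaussian HMMs (GHMMs) and log-linear HMMs (LHMMs) with a language model [4]. A journal treatment is [5]. We give a simpler proof of the theorem of [4] and adopt its notion of equivalence.

**Definition 1** *A log-linear and a generative model class are* equivalent *if every posterior defined by a member of either class is also defined by some member of the other.*

The generative model has to respect three constraints. Each conditional distribution sums to one (normalization). It has the same arguments as the weight it replaces (dependence). It does not vary with the position in the sequence or with the sequence length (stationarity). Turning probabilities into weights is easy, so the content of the theorem lies in the opposite direction.

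The proof in [4] normalizes the submodels one after another. It imports the Gaussian step from [3], sums geometric series for word-based transitions, and uses Perron-Frobenius eigenvectors for phone-based transitions and for m-grams. Because the number of words in an utterance is unknown, it finally tunes an eigenvalue to 1 with the Intermediate Value Theorem.

The closest alternative is due to Smith and Johnson [6], who treat weighted grammars and chain CRFs over discrete symbols. They discount every observed symbol by a constant, prove that the total weight of all derivations becomes finite, and renormalize by partition functions as in [7, 8]. For automata, this renormalization is weight pushing [9]. Agarwal and Thakkar [10] give a recent account, with finiteness controlled by the spectral radius. The backward recursion of [11] is finite, but it yields position-dependent transition probabilities and thus gives up stationarity.

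We take the discount from [6], the form of the reweighting from [4, 7, 8, 9] (it is Doob's h-transform), and the Gaussian step from [3]. Monotone iteration is also a standard tool for the equations of weighted grammars, see e.g. [12]. The simplification is in the existence argument. The reweighting works with *any* positive solution of its equations, so the solution need not be identified with an eigenvector or a path sum. At discount zero, the right-hand sides of these equations are constant, and this alone yields a solution for small discounts. The argument does not require linear equations. Hence it handles the phone HMMs and the language model together, with no convergence estimate and no encoding as a grammar or automaton.

Sec. 2 presents the argument for tagging. Sec. 3 proves the theorem for Automatic Speech Recognition (ASR), and Sec. 4 checks the construction on an example. No result from the references is used in the proofs.

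## 2. Tagging Problem

Let $\Sigma$ be a finite set of concepts, and let the words $x$ range over a finite vocabulary. A concept sequence $c_1^N$ is delimited by the boundary symbol, $c_0=c_{N+1}=\#$. The bigram CRF is

$$
p_{\rm CRF}(c_1^N|x_1^N)\ \propto\ G(c_1^N,x_1^N):=\prod_{n=1}^{N+1}a(c_{n-1},c_n)\prod_{n=1}^{N}f_{c_n}(x_n), \tag{1}
$$

with positive weights $a(c',c)=\exp\alpha(c',c)$ and $f_c(x)=\exp\beta(c,x)$. The weight $a(\#,\#)$ only concerns the empty sentence and can be set to 1. A generative model is a product of the same form with probabilities $p(c|c')$ and $p(x|c)$ as its factors.

Dividing each row of weights by its sum would change the posteriors, because different sequences visit different rows. We therefore multiply each weight in advance by the sum $h$ of the row it leads to. We also multiply by a discount $\varepsilon>0$ per observation, which the posteriors cannot see. With $z_c=\sum_x f_c(x)$, the requirement that $h$ be the new row sum reads

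$$
h(c')=a(c',\#)+\varepsilon\sum_{c\in\Sigma}a(c',c)\,z_c\,h(c),\qquad c'\in\Sigma\cup\{\#\}. \tag{2}
$$

The proposed probabilities are, for $c\in\Sigma$,

$$
p(x|c)=\frac{f_c(x)}{z_c},\qquad p(c|c')=\frac{\varepsilon\,a(c',c)\,z_c\,h(c)}{h(c')},\qquad p(\#|c')=\frac{a(c',\#)}{h(c')}. \tag{3}
$$

The following lemma is the only existence argument in this paper. Vectors are compared componentwise.

**Lemma 1** *Let each component of $F_\varepsilon:[0,\infty)^d\to[0,\infty)^d$ be a polynomial in $\varepsilon$ and $h$ with non-negative coefficients. If $F_0(h)$ does not depend on $h$, then $F_\varepsilon$ has a fixed point for all sufficiently small $\varepsilon>0$.*

**Proof** Choose a vector $k$ that exceeds the constant value of $F_0$ in every component. By continuity, $F_\varepsilon(k)\le k$ for small $\varepsilon$. Since $F_\varepsilon$ preserves order,

$$
k\ \ge\ F_\varepsilon(k)\ \ge\ F_\varepsilon(F_\varepsilon(k))\ \ge\ \dots\ \ge\ 0 .
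$$

This sequence converges, and by continuity its limit is a fixed point. ■

**Lemma 2** *Eq. (2) has a positive solution for all sufficiently small $\varepsilon>0$. For any $\varepsilon>0$ and any positive solution, Eq. (3) defines a normalized, stationary bigram model with the posteriors of Eq. (1). The two model classes are thus equivalent.*

**Proof** Lemma 1 gives a non-negative solution, and it is positive because $h(c')\ge a(c',\#)>0$. Eq. (2) says that $p(\cdot|c')$ sums to one. Dependence and stationarity can be read off Eq. (3). In the product of the probabilities, the factors $z_c$ cancel and the factors $h$ telescope:

$$
p_{\rm Gen}(c_1^N,x_1^N)=\frac{\varepsilon^N}{h(\#)}\,G(c_1^N,x_1^N).
$$

The prefactor does not depend on the concepts, so the posteriors agree. Conversely, positive probabilities are admissible weights in Eq. (1). ■

For an m-gram tagger, index $h$ by the histories of $m-1$ concepts and replace $h(c)$ by the value at the updated history. The proof is otherwise unchanged.

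The solution of [4] is a special case. It uses the Perron-Frobenius eigenvalue $\rho$ and eigenvector $v$ of the matrix $[a(c',c)z_c]$, where $z_\#=1$. This amounts to $\varepsilon=1/\rho$ and $h=\rho v/v_\#$, which solves Eq. (2) and in addition satisfies $\varepsilon h(\#)=1$. This additional condition is what creates an eigenvalue problem, and equivalence does not require it.

## 3. Automatic Speech Recognition (ASR)

The observations are now feature vectors $x_1^T$ with $x_t\in\mathbb R^D$. Both model classes share the following finite structure.

**(A1) Language model.** A sentence $W=w_1^N$ over a vocabulary $V$ is padded with $w_n=\#$ for $n\le0$ and $n=N+1$. The history $u_n$ consists of the $m-1$ symbols before $w_n$, and $uw$ denotes the history $u$ updated by the word $w$. The weight $a(u,w)$, $w\in V\cup\{\#\}$, is positive on a fixed set of permitted m-grams (usually all) and zero elsewhere. From every history, $\#$ can be reached through permitted m-grams.

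**(A2) HMMs.** Each unit $\phi$ (a word, phone or allophone) is a directed graph with its own nodes. These are an entry $i_\phi$ without incoming arcs, an exit without outgoing arcs, and emitting states. The exit can be reached from every node, and no arc leads directly from the entry to the exit. Each arc has a weight $b(s,s')>0$, and each emitting state has one emission function $f_s$.

**(A3) Lexicon.** Each pair $(u,w)$ is assigned a string of units $\Phi(u,w)$, and $W$ is pronounced $\Phi(u_1,w_1)\cdots\Phi(u_{N+1},\#)$. The string $\Phi(u,w)$ is non-empty for $w\in V$, except possibly at the initial history if $m\ge2$. In a within-word system, $\Phi(u,w)$ is simply the pronunciation of $w$, and $\Phi(u,\#)$ is empty.

An alignment $\sigma$ of $W$ selects a path from entry to exit for each unit occurrence, such that $T$ emitting states $s_1^T$ are visited in total. Its score and the posterior are

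$$
G(W,\sigma,x_1^T)=\prod_{n=1}^{N+1}a(u_n,w_n)\prod_{(s,s')\in\sigma}b(s,s')\prod_{t=1}^{T}f_{s_t}(x_t),\qquad p(W|x_1^T)\propto\sum_\sigma G(W,\sigma,x_1^T). \tag{4}
$$

All products count repetitions. For given $T$ there are finitely many pairs $(W,\sigma)$, and the posterior is defined whenever one of them has a positive score.

In an LHMM, the weights $a$ and $b$ are otherwise free, and

$$
f_s(x)=\sum_{l=1}^{L_s}\exp\big(\alpha_{sl}+\lambda_{sl}^\top x+x^\top A_{sl}\,x\big)
$$

with symmetric matrices $A_{sl}$. The LHMM is *first-order* if all $A_{sl}=0$. The model displayed in [4] is first-order with $L_s=1$. In a GHMM, the rows of $a$ and $b$ sum to one, and $f_s$ is a Gaussian mixture with $L_s$ components of positive weight. Given an LHMM, we construct a GHMM as follows.

**Emission probabilities.** Choose $\kappa>0$ such that all matrices $\kappa I-A_{sl}$ are positive definite. Put $C_{sl}=\frac12(\kappa I-A_{sl})^{-1}$ and $\mu_{sl}=C_{sl}\lambda_{sl}$. Completing the square gives

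$$
e^{-\kappa\|x\|^2}f_s(x)=\sum_l z_{sl}\,\mathcal N(x|\mu_{sl},C_{sl}),\qquad z_{sl}=\det(2\pi C_{sl})^{1/2}\exp\big(\alpha_{sl}+\tfrac12\lambda_{sl}^\top\mu_{sl}\big).
$$

With $z_s=\sum_l z_{sl}$, we obtain the Gaussian mixture density

$$
p(x|s)=e^{-\kappa\|x\|^2}f_s(x)\,/\,z_s. \tag{5}
$$

In the first-order case, all covariances equal $I/(2\kappa)$.

**Transition and language model probabilities.** A *context* is a history, an entry or an emitting state. As in Sec. 2, each weight is multiplied by the row sums of the contexts it leads to:

$$
q(s,s')=\begin{cases}b(s,s')\,\varepsilon z_{s'}\,h(s')&\text{if }s'\text{ is emitting},\\ b(s,s')&\text{if }s'\text{ is the exit},\end{cases}\qquad
q(u,w)=a(u,w)\,h(uw)\prod_{\phi\in\Phi(u,w)}h(i_\phi), \tag{6}
$$

where $h(u\#)$ stands for 1. For every context $v$, with $y$ ranging over its successor nodes or next symbols, we require and define

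$$
h(v)=\sum_y q(v,y),\qquad p(y|v)=\frac{q(v,y)}{h(v)}. \tag{7}
$$

**Theorem 1** *For any structure satisfying (A1-A3), LHMMs and GHMMs are equivalent. First-order LHMMs are equivalent to GHMMs with a globally pooled covariance matrix. In both cases, the posteriors agree even for the pairs $(W,\sigma)$.*

**Proof** *Existence.* Take as unknowns the values of $h$ at the emitting states and at the histories that follow a word. At the entries, and at the initial history if $m\ge2$, read the first equation in (7) as a definition. Substituting the entry values leaves a system $h=F_\varepsilon(h)$ of polynomials with non-negative coefficients.

Set $\varepsilon=0$. Then $q(s,s')=0$ for all emitting $s'$, so every $h(i_\phi)$ vanishes by (A2). By (A3), all terms $q(u,w)$ with $w\in V$ then vanish from the system. The remaining terms belong to exit arcs and to $\#$, and they are constants. Lemma 1 gives a solution $h\ge0$ for some $\varepsilon>0$.

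*Positivity.* We have $h(v)\ge q(v,y)$. Thus $h$ is positive at a node that has an arc to the exit or to a state with positive $h$. By induction on the distance to the exit, $h$ is positive at all emitting states and entries. The same induction on the distance to $\#$ then covers the histories. So Eq. (7) defines normalized distributions, with the same arguments and the same support as $a$ and $b$, and with no dependence on position or length.

*Posteriors.* Along a path $i_\phi=r_0,r_1,\dots,r_{k+1}$ from the entry to the exit of a unit, and along a sentence, the products telescope:

$$
\prod_{j=1}^{k+1}p(r_j|r_{j-1})=\frac1{h(i_\phi)}\prod_{j=1}^{k+1}b(r_{j-1},r_j)\prod_{j=1}^{k}\varepsilon z_{r_j},
$$

$$
\prod_{n=1}^{N+1}p(w_n|u_n)=\frac1{h(u_1)}\prod_{n=1}^{N+1}\Big(a(u_n,w_n)\prod_{\phi\in\Phi(u_n,w_n)}h(i_\phi)\Big).
$$

Multiply the second identity by the first for every unit occurrence, and by Eq. (5) for every frame. All factors $h(i_\phi)$ and $z_s$ cancel, which leaves

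$$
p_{\rm Gen}(W,\sigma,x_1^T)=\frac{\varepsilon^T\exp\big(-\kappa\sum_t\|x_t\|^2\big)}{h(u_1)}\;G(W,\sigma,x_1^T). \tag{8}
$$

The prefactor depends on neither $W$ nor $\sigma$, so the posteriors agree.

*Converse.* A weighted Gaussian is the exponential of a quadratic polynomial, so every GHMM is an LHMM. If the covariance $C$ is pooled, the factor $\exp(-\frac12x_t^\top C^{-1}x_t)$ is common to all hypotheses. Dropping it leaves a first-order LHMM. ■

The GHMM also loses no probability to infinite sequences. Each of its Markov chains is finite and can terminate from every context. It therefore terminates within some fixed number of steps with probability bounded away from zero, and hence almost surely.

The remaining paragraphs identify the settings of [4] as instances of Theorem 1.

**Word-based transition probabilities.** Take one unit per word. Loops, forward transitions and skips are all allowed by (A2). For single word recognition, let $m=2$ and permit only the bigrams $(\#,w)$ and $(w,\#)$. Then $p(\#|w)=1$, and $p(w|\#)$ is the word prior.

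**Phone-based transition probabilities.** Take one unit per (allo)phone. The probabilities $p(s'|s)$ belong to the unit, so they are shared by all words containing it. Tied emission functions remain tied by Eq. (5). As in [4], the transitions must be tied no more coarsely than the emissions, which is why (A2) gives each state a single emission function.

For the loop and forward topology of [4], Eq. (7) reduces to

$$
p(s|s)=\varepsilon z_s\,b(s,s),\qquad p(s+1|s)=1-p(s|s).
$$

In this topology, states of *different* units therefore also remain tied if they share their weights and their emission function. For other topologies, the theorem preserves one set of transition probabilities per unit and makes no claim about sharing between units.

**Across-word models.** With triphones, the last allophone of a word depends on the next word. Let $\Phi(u_n,w_n)$ consist of the last allophone of $w_{n-1}$, followed by all but the last allophone of $w_n$, where $\#$ contributes nothing. This string is determined by $(u_n,w_n)$ for $m\ge2$ if every word has at least two phones, and for $m\ge3$ in general. It can be empty only for $n=1$, so (A3) holds. By (A2), no transition jumps over a unit boundary, which plays the role of the assumption in [4] that the final state of a word is not skipped.

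**Scaling factors.** Raising the language model, the transition probabilities or the individual weighted Gaussians to fixed powers produces an LHMM with the same structure. By Theorem 1, its posteriors are those of a GHMM without scaling factors.

## 4. Verification on an Example

The construction can be checked by hand on a model with a shared phone and a variable number of words. Let $\phi$ have one emitting state $s$ with $z_s=1$, entry weight 1, loop weight 2 and exit weight 1. The words are $\mathrm A=\phi$ and $\mathrm B=\phi\phi$. The language model is a unigram with weight 1 for A, B and $\#$, and $u$ denotes its only history. Eq. (7) becomes

$$
h(s)=1+2\varepsilon h(s),\qquad h(i_\phi)=\varepsilon h(s),\qquad h(u)=1+\big(h(i_\phi)+h(i_\phi)^2\big)\,h(u).
$$

For $\varepsilon=1/4$, the solution is $h(s)=2$, $h(i_\phi)=1/2$ and $h(u)=4$. The loop and the exit each get probability $1/2$, and A, B and $\#$ get $1/2$, $1/4$ and $1/4$.

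Table 1: *All hypotheses for $T=2$. The common emission factors are omitted.*

| Sentence | A | AA | B |
|---|---|---|---|
| LHMM score | 2 | 1 | 1 |
| GHMM from Eq. (7) | 2/64 | 1/64 | 1/64 |
| Each row divided by its original sum | 6/243 | 1/243 | 3/243 |

The first two rows of Tab. 1 differ by the factor $\varepsilon^2/h(u)=1/64$, as Eq. (8) predicts. The last row shows that normalizing each distribution separately changes the posteriors.

## 5. Conclusions

Under the structural assumptions (A1-A3), the equivalence of GHMMs and LHMMs follows from completing a square, one decreasing iteration and a telescoping product. Every word after the first consumes a frame, so the normalization equations become trivial when the discount per frame is zero, and they remain solvable when it is small. This one observation replaces the eigenvector, series and intermediate value arguments of [4], as well as the finiteness proofs needed for normalization by path sums. It applies to word-based transitions, phone-based transitions and m-gram language models at once.
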